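# Quantifying the Resampling Step in Thompson Sampling with Underdamped Langevin Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** Langevin implementations of Thompson sampling end each round by adding Gaussian noise to the output of the chain. We ask how much of this noise is needed, and whether a more accurate chain or a hotter posterior can replace it. Consider $d$-dimensional strongly log-concave likelihoods with condition number $\kappa$, and noise of size $\sigma$ relative to the posterior scale. We prove that at the best temperature, the worst-case regret has an additive term of exact exponential order

$$\Lambda=\left(1+\frac{(\kappa-1)^2}{\kappa\big(\sqrt{1+\sigma^2}+\sqrt{1+\kappa\sigma^2}\big)^2}\right)^{(d-1)/2}.$$

This holds both for exact sampling and for underdamped Langevin Monte Carlo. Polynomial regret requires $\sigma^2=\Omega(d/\log d)$. Without resampling, the regret grows like $\big(\frac{\kappa+1}{2\sqrt\kappa}\big)^d$, and a related example refutes the polynomial bounds stated in the literature for exact Thompson sampling. The main tool is a sharp Grünbaum-type inequality for half-spaces through the mode of a density.

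## 1 INTRODUCTION

Thompson sampling (TS) solves a multi-armed bandit problem by drawing a parameter from each arm's posterior and playing the arm with the best draw. It recovers from an unlucky start only if the optimal arm produces an optimistic draw often enough. A standard way to secure this is to widen the posterior by raising its temperature.

For non-conjugate models, Mazumdar et al. (2020) generate the draws with overdamped Langevin Monte Carlo. Zheng et al. (2024) use underdamped Langevin Monte Carlo (ULMC), with $\tilde O(\sqrt d)$ steps per round. Both algorithms finish with a resampling step, which replaces the last iterate by a Gaussian vector centered at it.

This step looks like a technical substitute for tempering. Both papers state polynomial regret bounds for exact sampling from a tempered posterior, with no resampling. Zheng et al. describe the step as an aid to mixing and to the analysis. It is therefore natural to ask:

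*Can the resampling step be removed once the chain is accurate and the temperature is tuned? If not, how does the regret depend on its variance?*

**Our Contribution**

We show that the step cannot be removed, and we determine the trade-off. In high dimension, almost all of a posterior's mass can lie on the pessimistic side of its mode. Tempering can stretch this displacement and the fluctuations by the same factor, whereas resampling enlarges only the fluctuations.

We first prove that the smallest possible probability of exceeding the mode is $1/\Lambda$, up to polynomial factors (Theorem 1). We then derive regret upper and lower bounds with the same exponential rate, for exact sampling (Theorem 3) and for warm-started ULMC (Theorem 4). The lower bound uses a single well-specified instance with a flat prior, and it holds at every temperature. Finally, we give a counterexample to the earlier bounds for exact TS under their own hypotheses (Proposition 2).

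## 2 RELATED WORKS

**Thompson Sampling** with approximate posteriors can have linear regret (Phan et al., 2019). Langevin versions with guarantees were developed by Mazumdar et al. (2020), Xu et al. (2022), Karbasi et al. (2023) and Zheng et al. (2024). Wang et al. (2025) need only one gradient per round, but they keep a Gaussian perturbation scaled to the full $d$-dimensional estimation error. These works give sufficient amounts of noise. We know of no earlier lower bound on the resampling variance. Jaiswal et al. (2026) analyze tempered posteriors in generalized linear bandits under Bernstein–von Mises conditions, which we do not impose.

Exponential lower bounds are known for combinatorial bandits (Wang and Chen, 2018; Zhang and Combes, 2021) and for linear bandits with a mismatched prior or noise law (Hamidi and Bayati, 2020). Like these works, we bound the waiting time until the optimal action is played. In their settings, suitably inflated Gaussian sampling restores polynomial regret; see Zhang and Combes (2024) for the combinatorial case. Our instance has two independent arms and a correct likelihood, and no temperature repairs it. The mechanism is a nuisance-parameter bias in the spirit of Neyman and Scott (1948). Honda and Takemura (2014) showed that even one nuisance parameter makes TS sensitive to the prior.

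**Log-Concave Geometry** guarantees mass at least $1/e$ in every half-space containing the mean (Grünbaum, 1960; Lovász and Vempala, 2007). Fradelizi (1997) proved a companion bound for sections through the centroid. Theorem 1 is an analogue for the mode. At $\sigma=0$ its base is the constant in the inequality of Kantorovich (1948). Our proof adds up convex interpolation inequalities with chosen weights, a technique from performance estimation (Taylor et al., 2017).

**Langevin Monte Carlo** in underdamped form was analyzed by Cheng et al. (2018). We use their synchronous coupling and track all of its moments, since we must control exponentially rare events.

## 3 PROBLEM SETTING

There are $K$ arms, and $d\ge2$. Playing arm $a$ yields an independent observation $O$ with density $\mathtt P_a(\cdot|x_{a,*})$ relative to a fixed measure, where $x_{a,*}\in\mathbb R^d$ is unknown. The reward $\mathcal R$ is a function of $O$. Under parameter $x$ its mean is $\langle\alpha_a,x\rangle$, for a known vector with $\|\alpha_a\|\le1$.

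Write $\bar{\mathcal R}_a=\langle\alpha_a,x_{a,*}\rangle$. Arm 1 is the unique optimal arm, and $\Delta_a=\bar{\mathcal R}_1-\bar{\mathcal R}_a$. If $A_n$ is the arm played in round $n$, the regret is $\mathfrak R(N)=\sum_{n\le N}\Delta_{A_n}$.

After $s$ observations of arm $a$, with prior $\pi_a$, the posterior potential and its minimizer are

$$U_{a,s}(x)=-\log\pi_a(x)-\sum_{j=1}^s\log \mathtt P_a(O_{a,j}|x),\qquad \hat x_{a,s}=\operatorname{argmin}U_{a,s}.$$

> **Algorithm 1.** TS with inverse temperature $\rho>0$ and resampling level $\sigma\ge0$.
>
> Play each arm once. In each later round $n$:
>
> 1. Independently for each arm $a$, with $s$ observations so far, draw $x$ exactly or approximately from the density proportional to $e^{-\rho U_{a,s}}$.
> 2. Resample $x_{a,n}\sim\mathcal N\big(x,\frac{\sigma^2}{\rho ms}\mathbf I\big)$, where $m$ is the constant in Assumption 1.
> 3. Play an arm with the largest index $\hat{\mathcal R}_{a,n}=\langle\alpha_a,x_{a,n}\rangle$.

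The exact algorithm of Zheng et al. (2024) corresponds to $\sigma=0$ and $\rho=(8d\kappa^3)^{-1}$. Their approximate algorithm corresponds to $\rho=1$ and $\sigma^2$ of order $\kappa^2d$.

## 4 POSTERIOR ANALYSIS

Fix $0<m<L$ and put $\kappa=L/m$. A function is $L$-smooth if its gradient is $L$-Lipschitz.

**Assumption 1** (Assumption on the likelihood). For every $o$, the function $-\log\mathtt P_a(o|\cdot)$ is $m$-strongly convex and $L$-smooth.

**Assumption 2** (Assumption on the prior). The function $-\log\pi_a$ is convex, and $B_a=\sup\pi_a/\pi_a(x_{a,*})$ is finite. For every $o$, the function $-\log\pi_a-\log\mathtt P_a(o|\cdot)$ is $L$-smooth.

The flat prior is allowed and has $B_a=1$. If the log-prior and log-likelihood are each $L$-smooth, the last condition holds with $2L$.

Let $\mathcal U_\kappa$ be the class of 1-strongly convex, $\kappa$-smooth functions on $\mathbb R^d$ with minimum value 0 at the origin. It contains the *normalized potential*

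$$U(x)=\rho U_{a,s}\big(\hat x_{a,s}+x/\sqrt{\rho ms}\big)-\rho U_{a,s}(\hat x_{a,s}).$$

We use the following constants throughout:

$$\sigma_1=\sqrt{1+\sigma^2},\qquad \sigma_\kappa=\sqrt{1+\kappa\sigma^2},\qquad w=\frac{(\kappa-1)^2}{\kappa(\sigma_1+\sigma_\kappa)^2},$$

$$\Lambda=(1+w)^{(d-1)/2},\qquad D=1+\kappa\sigma_1^2,\qquad z_*=\sqrt{2\log\Lambda+\log D}.$$

We write $\varphi$ and $\bar\Phi$ for the standard normal density and upper tail. The notation $X\sim e^{-U}$ omits the normalizing constant.

### 4.1 Stationary Distribution Analysis

We first determine how often an exact, resampled draw exceeds the mode.

**Theorem 1** (Posterior anti-concentration). *For $X\sim e^{-U}$, a unit vector $\mathbf e$ and an independent standard normal $Z$, let $S=\langle\mathbf e,X\rangle+\sigma Z$.*

*(a) For every $U\in\mathcal U_\kappa$ and $u\ge0$,*

$$\mathbb P(S\ge u)\ \ge\ \bar\Phi\big(z_*+\sqrt{2\kappa}\,u/\sigma_1\big).$$

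*(b) There is $V\in\mathcal U_\kappa$, positively homogeneous of degree two, such that for $U=V$, $\mathbf e=\mathbf e_1$, $\delta\ge0$ and $\epsilon\in(0,1)$,*

$$\mathbb P(S\ge0)\le\frac{\sqrt\kappa}{\Lambda},\qquad \mathbb P(S\ge-\delta)\le\frac{\sqrt\kappa\,e^{\kappa\delta^2/(2\epsilon)}}{\Lambda^{1-\epsilon}}.$$

At $u=0$, the bound in (a) is at least $[\sqrt{2\pi D}\,(1+z_*)\Lambda]^{-1}$, so the two parts agree up to polynomial factors. The potential $V$ has curvature 1 inside a circular cone and is steeper outside it. Because $V$ is homogeneous, changing the temperature only dilates its distribution. The proof is in Appendix B.1.

### 4.2 Discrete-Time Dynamics Analysis

In normalized coordinates, ULMC with friction 2 and step size $h$ is

$$dx_t=v_t\,dt,\qquad dv_t=-2v_t\,dt-\kappa^{-1}\nabla U(x_{\underline t})\,dt+2\kappa^{-1/2}dW_t,\tag{1}$$

where $\underline t=h\lfloor t/h\rfloor$ and $W$ is a Brownian motion. This is the integrator of Cheng et al. (2018) used by Zheng et al. (2024). Running it does not require knowing the mode.

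Call a sampler *accurate* if, conditionally on the past, its normalized output $\tilde X$ can be coupled with $X\sim e^{-U}$ so that

$$\mathbb P\big(\|\tilde X-X\|>\delta_p\big)\le e^{-p}\quad\text{for all }p\ge2,\qquad \delta_p=\frac13\sqrt{\frac{d+p}{\kappa d}}.\tag{2}$$

Exact sampling is accurate.

**Theorem 2** (Accuracy of ULMC). *Start (1) at any $(x_0,v_0)$ and put $R_0=\|\nabla U(x_0)\|+\|v_0\|$. The position after $I$ steps satisfies (2) if*

$$h\le\frac1{72\kappa\sqrt d},\qquad Ih\ge4\kappa\log\big(36(R_0+4)\sqrt{\kappa d}\big).$$

Thus $\tilde O(\kappa^2\sqrt d)$ steps suffice. The quantity $R_0$ is computable from the current state, so position and velocity may be carried over between rounds. The proof is in Appendix C.1.

## 5 REGRET ANALYSIS

Put $d_a=d+\log B_a$ and $\eta=\rho\kappa^2/\sigma_1^2$. Both tempering and resampling decrease $\eta$, but only resampling decreases $\Lambda$. Our upper bounds take the form

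$$\mathbb E[\mathfrak R(N)]\le\sum_{a>1}\left[2\Delta_a+\frac{C\sigma_1^2}{\rho m\Delta_a}\big(\log N+d_a+d_1\Gamma(z)\big)\right],\tag{3}$$

where $C$ is universal and

$$\Gamma(z)=(1+z)\exp\Big(\frac{1+\epsilon}2z^2+\frac{28\eta d_1}\epsilon\Big).$$

### 5.1 Regrets for Exact Thompson Sampling

**Theorem 3.** *Run Algorithm 1 with exact sampling.*

*(a) Under Assumptions 1–2, if $112\eta\le\epsilon\le1$, then (3) holds with $z=z_*$.*

*(b) For every $d$, $\kappa$ and $\sigma$, there is a two-armed instance satisfying Assumptions 1–2, with $m=1$, flat priors and gap $\kappa^{-1/2}$, such that for all $\rho>0$ and $N\ge2$,*

$$\mathbb E[\mathfrak R(N)]\ge\frac{\kappa-1}{400\,\kappa^{3/2}}\min\Big\{N,\frac\Lambda{\sqrt\kappa}\Big\}.$$

To compare the two parts, take $\epsilon=1/(1+z_*^2)$ and choose $\rho$ so that $\eta=\epsilon/(112d_1)$. Then $1/\rho$ is polynomial in the parameters and $\Gamma(z_*)\le3(1+z_*)\sqrt D\,\Lambda$. The additive term is therefore $\Lambda$, up to polynomial factors.

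The instance in (b) is easy for other methods. Its optimal arm has unit-variance Gaussian rewards, and its other arm is known. Moreover, replacing each posterior by its Laplace approximation gives (3) with $z=0$ (Appendix B.2). At the same high temperature, the Laplace approximation can thus be exponentially better than the exact posterior.

### 5.2 Regrets for Approximate Thompson Sampling

**Theorem 4.** *Run Algorithm 1 with any accurate sampler, such as ULMC tuned as in Theorem 2.*

*(a) Under Assumptions 1–2, if $112\eta\le\epsilon\le1$, then (3) holds with $z=(1+d^{-1/2})(z_*+3)$.*

*(b) On the instance of Theorem 3(b), for all $\rho>0$, $N\ge2$ and $\epsilon\in[d^{-1/2},1)$,*

$$\mathbb E[\mathfrak R(N)]\ge\frac{\kappa-1}{400\,\kappa^{3/2}}\min\Big\{N,\frac{\Lambda^{1-2\epsilon}}{2\sqrt\kappa\,e^{1/\epsilon}}\Big\}.$$

We can now answer the opening question. Fix $\kappa>1$ and an accurate sampler. Let $\mathfrak R^*_d(\rho,\sigma)$ be the supremum of the expected regret at horizon $\lceil\kappa^d\rceil$ over two-armed instances satisfying Assumption 1, with $m=1$, flat priors and gap $\kappa^{-1/2}$.

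**Corollary 1.** *Let $d\to\infty$.*

*(a) For fixed $\sigma\ge0$,*

$$\inf_{\rho>0}\log\mathfrak R^*_d(\rho,\sigma)=\frac d2\log(1+w)+O(\sqrt d).$$

*The choice $\rho=(8d\kappa^3)^{-1}$ attains this rate.*

*(b) Let $\sigma=\sigma(d)$ be polynomially bounded. If $\mathfrak R^*_d(\rho,\sigma)$ is polynomially bounded for some $\rho=\rho(d)$, then $\sigma^2=\Omega(d/\log d)$. Conversely, this condition gives polynomial regret at $\rho=1$.*

The resampling variance of Zheng et al. (2024) therefore has the necessary dependence on $d$, up to a logarithm, however accurately the chain is run.

## 6 EXAMPLES

For $\kappa=4$ and $d=100$, the value of $\Lambda$ is about $4\times10^9$ at $\sigma=0$, about $2\times10^3$ at $\sigma=1$, and below 4 at $\sigma=3$.

The instance in Theorem 3(b) is designed to defeat all temperatures at once. At the high temperatures used in earlier work, a location family suffices, and it traps the algorithm with probability close to one.

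**Proposition 1.** *Let arm 1 have likelihood $\mathtt P(o|x)\propto e^{-V(x-o)}$ on $\mathbb R^d$, a flat prior, and $\alpha_1=x_{1,*}=\mathbf e_1$. Let $\alpha_2=0$, $\rho\le(8\kappa d)^{-1}$ and $\epsilon\in(0,1)$. With probability at least $1-e^{-d}$ over the first observation, exact TS plays arm 1 with probability at most $\sqrt\kappa\,e^{2/\epsilon}\Lambda^{-(1-\epsilon)}$ per round until its second play.*

The earlier theorems for exact TS concern real-valued observations. Mazumdar et al. (2020, Assumptions 1-Local, 2 and 3) require the following, together with a linear mean:

- The first-order remainder of $-\log\mathtt P(r|\cdot)$ at $x_*$ lies between $\frac m2\|x-x_*\|^2$ and $\frac L2\|x-x_*\|^2$.
- The density $\mathtt P(\cdot|x_*)$ is $\nu$-strongly log-concave, and the score at $x_*$ is $L$-Lipschitz in $r$.
- The log-prior is concave and $L$-smooth.

With everything but $L$ fixed, their Theorem 2 bounds the regret by $O(L^{7/2}+L^3\log N)$.

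**Proposition 2.** *Fix $d\ge8$. There are $m\in(0,1]$ and $c>0$ with the following property. For every $L\ge12$, some two-armed instance satisfies the hypotheses above with $\nu=1$, gap 1 and $B_1=B_2=1$, and exact TS with $\sigma=0$ and $\rho=(8d\kappa^3)^{-1}$ has*

$$\mathbb E[\mathfrak R(N)]\ge c\min\{N,L^{d/2}\}\qquad(N\ge2).$$

*For large $L$, the same holds if the initial plays are omitted.*

Taking $N=\lceil L^{d/2}\rceil$ and $L\to\infty$ contradicts that theorem. It also contradicts Theorem 4 of Zheng et al. (2024), with their local assumptions imposed at the true parameter. The proof of their Lemma 3 treats the projection of the posterior mode as the mode of the marginal, and these points can be far apart. The example does not affect either paper's theorem for approximate TS, where optimism comes from resampling.

## 7 CONCLUSIONS AND DISCUSSIONS

Tempering and resampling serve different purposes. Either one compensates for the error of the posterior mode. Only resampling compensates, in the worst case, for the displacement of the posterior mass from that mode. We determined the exponential cost of this displacement for every condition number and resampling level, and showed that accurate ULMC pays the same cost as exact sampling.

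The cost is a worst-case additive term, and it does not multiply $\log N$. Our exponent is sharp at the best temperature. At $\rho=1$ and large $\sigma$, our bounds determine it only up to a factor depending on $\kappa$. Its exact value at a fixed temperature remains open, as does the behavior of chains stopped well before they are accurate.

---

# Supplementary Materials

## A PROOF OUTLINE

1. Compare parallel sections of the posterior, and construct the extremal potential (B.1).
2. Convert tail bounds into regret upper and lower bounds (B.2 and B.3).
3. Couple ULMC to its diffusion and transfer both bounds (C).
4. Verify the examples (D).

We use two standard estimates. The first is the Mills ratio bound

$$1/\bar\Phi(z)\le\sqrt{2\pi}\,(1+z)e^{z^2/2}\qquad(z\ge0).\tag{4}$$

The second states that for $U\in\mathcal U_\kappa$, $X\sim e^{-U}$ and $p\ge2$,

$$(\mathbb E\|X\|^p)^{1/p}\le\sqrt{d+p}.\tag{5}$$

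Indeed, strong convexity and integration by parts give

$$\mathbb E\|X\|^p\le\mathbb E\big[\|X\|^{p-2}\langle X,\nabla U(X)\rangle\big]=(d+p-2)\,\mathbb E\|X\|^{p-2},$$

and Jensen's inequality yields (5).

## B ANALYSIS OF EXACT THOMPSON SAMPLING

### B.1 Posterior Anti-Concentration Analysis

**Lemma 1.** *For $U\in\mathcal U_\kappa$ and $p,q\in\mathbb R^d$,*

$$2U(p)-2U(q)\le\|p\|^2-\|q\|^2+\|\sqrt\kappa\,\sigma_1p-\sigma_\kappa q\|^2.$$

*Proof.* The function $\psi=(U-\frac12\|\cdot\|^2)/(\kappa-1)$ is convex and 1-smooth, with $\psi(0)=0$ and $\nabla\psi(0)=0$. Every convex 1-smooth function satisfies (Nesterov, 2004, Theorem 2.1.5)

$$\psi(x')\ge\psi(x)+\langle\nabla\psi(x),x'-x\rangle+\tfrac12\|\nabla\psi(x')-\nabla\psi(x)\|^2.$$

Write $g=\nabla\psi(p)$ and $g'=\nabla\psi(q)$. The pairs $(x,x')=(p,0)$, $(0,q)$ and $(p,q)$ give

$$\psi(p)\le\langle g,p\rangle-\tfrac12\|g\|^2,\qquad-\psi(q)\le-\tfrac12\|g'\|^2,$$

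$$\psi(p)-\psi(q)\le\langle g,p-q\rangle-\tfrac12\|g-g'\|^2.$$

For $c\in(0,1)$, add these with weights $1-c$, $1-c$ and $c$:

$$\psi(p)-\psi(q)\le\langle g,p-cq\rangle-\frac{1-c^2}2\|g\|^2-\frac12\|g'-cg\|^2\le\frac{\|p-cq\|^2}{2(1-c^2)}.$$

Choose $c=\sigma_\kappa/(\sqrt\kappa\,\sigma_1)$. Since $\kappa\sigma_1^2-\sigma_\kappa^2=\kappa-1$, we have $(\kappa-1)/(1-c^2)=\kappa\sigma_1^2$, which gives the claim. ∎

**Proof of Theorem 1(a).** Put $\lambda=(1+w)^{-1/2}$. The identity

$$(\kappa\sigma_1+\sigma_\kappa)^2=\kappa(\sigma_1+\sigma_\kappa)^2+(\kappa-1)^2$$

shows that

$$\lambda=\frac{\sqrt\kappa(\sigma_1+\sigma_\kappa)}{\kappa\sigma_1+\sigma_\kappa},\qquad(\sqrt\kappa\,\sigma_1\lambda-\sigma_\kappa)^2=\frac{(\kappa-1)^2}{(\kappa\sigma_1+\sigma_\kappa)^2}=1-\lambda^2.\tag{6}$$

Rotate so that $\mathbf e=\mathbf e_1$, and write $x=(t,y)\in\mathbb R\times\mathbb R^{d-1}$. Let $f$ be the density of the first coordinate of $X$, and let $t_0$ be its mode. Marginals of 1-strongly log-concave densities are 1-strongly log-concave (Saumard and Wellner, 2014, Theorem 3.8). Hence $f(t)\le f(t_0)e^{-(t-t_0)^2/2}$, and so $f(t_0)\ge(2\pi)^{-1/2}$.

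Set $\tau=\sigma_1\sigma_\kappa/\sqrt D$ and $z=t_0\sqrt{\kappa/D}$, and note that $\tau^2=\sigma^2+1/D$. Apply Lemma 1 with $p=(t,\lambda y)$ and $q=(t_0,y)$. By (6), the terms in $y$ cancel:

$$2U(t,\lambda y)-2U(t_0,y)\le t^2-t_0^2+(\sqrt\kappa\,\sigma_1t-\sigma_\kappa t_0)^2=D(t-\tau z)^2-z^2.$$

Exponentiate and integrate over $y$. The Jacobian is $\lambda^{d-1}=1/\Lambda$, so

$$f(t)\ge\frac{f(t_0)}\Lambda e^{z^2/2-D(t-\tau z)^2/2}\ge e^{(z^2-z_*^2)/2}\sqrt{\frac D{2\pi}}\,e^{-D(t-\tau z)^2/2}.$$

After adding $\sigma Z$, the law of $S$ is therefore at least $e^{(z^2-z_*^2)/2}\mathcal N(\tau z,\tau^2)$ as a measure. Comparing total masses gives $|z|\le z_*$. For $u\ge0$ it follows that

$$\mathbb P(S\ge u)\ge e^{-z_*^2/2}\int_{u/\tau}^\infty e^{zr}\varphi(r)\,dr\ge e^{-z_*^2/2}\int_{u/\tau}^\infty e^{-z_*r}\varphi(r)\,dr=\bar\Phi(z_*+u/\tau).$$

Finally, $D=\kappa+\sigma_\kappa^2\le2\kappa\sigma_\kappa^2$, so $1/\tau\le\sqrt{2\kappa}/\sigma_1$. ∎

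**Proof of Theorem 1(b).** Write $r=\|y\|$, and define $\nu_1,\nu_2>0$ by

$$\nu_1^2=\frac{\sigma_1}{\sigma_1+\sigma_\kappa},\qquad \nu_2^2=\frac{\sigma_\kappa}{\sigma_1+\sigma_\kappa}.$$

Let

$$\mathcal C=\{\nu_1t+\nu_2r\le0\},\qquad V(x)=\tfrac12\|x\|^2+\tfrac{\kappa-1}2\operatorname{dist}(x,\mathcal C)^2.$$

The set $\mathcal C$ is a closed convex cone. Half the squared distance to it is convex, 1-smooth and homogeneous of degree two. Thus $V$ is homogeneous and belongs to $\mathcal U_\kappa$.

On the open region $\{\nu_1t+\nu_2r>0,\ \nu_2t<\nu_1r\}$, the distance equals $\nu_1t+\nu_2r$. There,

$$2V=A(t+kr)^2+\frac\kappa Ar^2,\qquad A=\kappa\nu_1^2+\nu_2^2\le\kappa,\qquad k=\frac{(\kappa-1)\nu_1\nu_2}A.$$

Since $k<\nu_2/\nu_1$, the region contains every point with $r>0$ and $-kr\le t\le0$.

Fix $y\ne0$. At $t=-kr$ we have $\partial_tV=0$, so smoothness gives

$$\int e^{-V(t,y)}dt\ge\sqrt{2\pi/\kappa}\;e^{-\kappa r^2/(2A)}.\tag{7}$$

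Next put $b=A^{-1}+\sigma^2$, $\theta=kr/b$ and $t_1=-\sigma^2\theta\in[-kr,0]$. Then $\partial_tV(t_1,y)=\theta$. By strong convexity, for all $t$,

$$V(t,y)\ge\frac{\kappa r^2+\theta^2}{2A}+\theta(t-t_1)+\frac{(t-t_1)^2}2.$$

Combining this with the Chernoff bound $\mathbb P(t+\sigma Z\ge-\delta)\le e^{\theta(t+\delta)+\sigma^2\theta^2/2}$ gives

$$\int e^{-V(t,y)}\,\mathbb P(t+\sigma Z\ge-\delta)\,dt\le\sqrt{2\pi}\exp\Big(-\frac{\kappa r^2}{2A}-\frac{b\theta^2}2+\theta\delta\Big).\tag{8}$$

The choice of cone gives $Ab=\nu_1^2\sigma_\kappa^2+\nu_2^2\sigma_1^2=\sigma_1\sigma_\kappa$. Therefore

$$b\theta^2=\frac{(\kappa-1)^2\nu_1^2\nu_2^2}{\sigma_1\sigma_\kappa}\cdot\frac{r^2}A=w\,\frac{\kappa r^2}A.$$

Since $b\ge1/\kappa$, we also have $\theta\delta\le\epsilon b\theta^2/2+\kappa\delta^2/(2\epsilon)$. Integrate (7) and (8) over $y$ and take the ratio:

$$\mathbb P(S\ge-\delta)\le\sqrt\kappa\,\big(1+(1-\epsilon)w\big)^{-(d-1)/2}e^{\kappa\delta^2/(2\epsilon)}.$$

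The inequality $1+(1-\epsilon)w\ge(1+w)^{1-\epsilon}$ gives the second claim. The first follows by taking $\delta=0$ and $\epsilon\to0$. ∎

### B.2 Regret Upper Bound

Choose a unit vector $\mathbf u_a$ with $\alpha_a=\|\alpha_a\|\mathbf u_a$. When arm $a$ has $s$ observations, put

$$S_{a,n}=\sqrt{\rho ms}\,\langle\mathbf u_a,x_{a,n}-\hat x_{a,s}\rangle.$$

Let $\mathbb P_n$ denote probability given everything before round $n$, including the sampler states.

**Lemma 2.** *Let Assumptions 1–2 hold, and let $z\ge0$ and $112\eta\le\epsilon\le1$. Suppose that under $\mathbb P_n$ the variables $S_{a,n}$ are independent across arms, and that for all $u,p\ge0$,*

$$\mathbb P_n(S_{a,n}\ge u)\ge\tfrac12\bar\Phi\big(z+3\sqrt\kappa\,u/\sigma_1\big),\qquad\mathbb P_n\big(|S_{a,n}|\ge5\sigma_1\sqrt{d+p}\big)\le e^{-p}.\tag{9}$$

*Then (3) holds.*

*Proof.* Generate each arm's observations in advance, and define $\chi_{a,s}=ms\|\hat x_{a,s}-x_{a,*}\|^2/\kappa$.

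*Error of the mode.* Drop the arm index. Let $\ell$ be the negative log-likelihood of the first $s$ observations, and let $g=\nabla\ell(x_*)$. Likelihood ratios have mean one, so smoothness gives, for all $\theta\in\mathbb R^d$,

$$1=\mathbb E\,e^{\ell(x_*)-\ell(x_*-\theta)}\ge\mathbb E\,e^{\langle g,\theta\rangle-Ls\|\theta\|^2/2}.$$

Thus $\mathbb Ee^{\langle g,\theta\rangle}\le e^{Ls\|\theta\|^2/2}$. Averaging over $\theta\sim\mathcal N(0,\mathbf I/(2Ls))$ yields $\mathbb Ee^{\|g\|^2/(4Ls)}\le2^{d/2}$.

Strong convexity of $\ell$ and of $U_s$ gives $ms\|\hat x_s-x_*\|^2\le\log B+\|g\|\|\hat x_s-x_*\|$. Hence $\chi_s\le2\log B+\|g\|^2/(Ls)$, and

$$\mathbb E\,e^{\chi_{a,s}/4}\le e^{d_a/2}.\tag{10}$$

*Concentration.* Fix $a>1$ and put $s_0=116\sigma_1^2/(\rho m\Delta_a^2)$. Since $\eta\le1$, any arm $j$ with $s$ observations satisfies

$$\sqrt{\rho ms}\,|\hat{\mathcal R}_{j,n}-\bar{\mathcal R}_j|\le|S_{j,n}|+\sigma_1\sqrt{\chi_{j,s}}.$$

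If $p=s/s_0-d-\chi_{j,s}/4$ is nonnegative, Cauchy–Schwarz gives

$$5\sigma_1\sqrt{d+p}+\sigma_1\sqrt{\chi_{j,s}}\le\sigma_1\sqrt{29s/s_0}=\tfrac12\Delta_a\sqrt{\rho ms}.$$

By (9), in all cases,

$$\mathbb P_n\big(|\hat{\mathcal R}_{j,n}-\bar{\mathcal R}_j|\ge\Delta_a/2\big)\le q_{j,s}:=\min\{1,e^{d+\chi_{j,s}/4-s/s_0}\}.$$

By (10), $\mathbb Eq_{j,s}\le\min\{1,e^{2d_j-s/s_0}\}$.

*Optimism.* We have $\hat{\mathcal R}_{1,n}\ge\bar{\mathcal R}_1$ whenever $S_{1,n}\ge\sqrt{\rho\kappa\chi_{1,s}}$. By (9), this has conditional probability at least

$$G_s:=\tfrac12\bar\Phi\big(z+3\sqrt{\eta\chi_{1,s}}\big).$$

Use (4), together with $(z+y)^2\le(1+\epsilon)z^2+2y^2/\epsilon$ and $1+y\le2e^{y^2/2}$, to get

$$1/G_s\le C(1+z)\exp\Big(\frac{1+\epsilon}2z^2+\frac{14\eta\chi_{1,s}}\epsilon\Big).$$

Since $112\eta/\epsilon\le1$, Jensen's inequality and (10) give $(\mathbb EG_s^{-2})^{1/2}\le C\Gamma(z)$.

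*Counting plays.* We follow the decomposition of Agrawal and Goyal (2017). Let $c=\bar{\mathcal R}_1-\Delta_a/2$, and let $\Pi$ be the $\mathbb P_n$-probability that all suboptimal indices are at most $c$. If arm 1 has $s$ observations, independence gives

$$\mathbb P_n(A_n=a,\ \hat{\mathcal R}_{a,n}\le c)\le q_{1,s}\Pi,\qquad\mathbb P_n(A_n=1)\ge G_s\Pi.$$

For each $s$, arm 1 is played at most once while it has $s$ observations. The expected number of plays of arm $a$ with index at most $c$ is therefore at most

$$\sum_{s\ge1}\mathbb E\frac{q_{1,s}}{G_s}\le C\Gamma(z)\sum_{s\ge1}\sqrt{\mathbb Eq_{1,s}}\le C\Gamma(z)\cdot2s_0(d_1+1).$$

Now consider plays of arm $a$ with index above $c$. Rounds with $q_{a,s}\le1/N$ contribute at most 1 in expectation. The remaining rounds contribute at most

$$\sum_{s\ge1}\mathbb P(q_{a,s}>1/N)\le\sum_{s\ge1}\min\{1,Ne^{2d_a-s/s_0}\}\le s_0(\log N+2d_a+1).$$

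Add the initial play, multiply by $\Delta_a$, and sum over $a$. ∎

**Proof of Theorem 3(a).** Theorem 1(a) gives the first condition in (9) with $z=z_*$.

We check the second condition for every accurate sampler. Put $p'=p+2$. By (2), (5) and Markov's inequality, outside an event of probability $3e^{-p'}<e^{-p}$ we have

$$\|X\|\le e\sqrt{d+p'},\qquad\|\tilde X-X\|\le\tfrac13\sqrt{d+p'},\qquad|Z|\le\sqrt{2p'}.$$

These bounds imply $|S_{a,n}|\le(e+\frac13+\sqrt2\sigma)\sqrt{2(d+p)}<5\sigma_1\sqrt{d+p}$. Lemma 2 now applies. ∎

For a Laplace approximation $\mathcal N(\hat x_{a,s},(\rho H)^{-1})$ with $ms\mathbf I\preceq H\preceq Ls\mathbf I$, the variable $S_{a,n}$ is a centered Gaussian with variance in $[\sigma_1^2/\kappa,\sigma_1^2]$. So (9) holds with $z=0$.

### B.3 Regret Lower Bound

**Lemma 3.** *Consider two arms, and an event of probability $p_0$ determined by the first observation of arm 1. Suppose that on this event, $\mathbb P_n(A_n=1)\le q$ in every round $n\ge3$ in which arm 1 has one observation. Then for $N\ge2$,*

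$$\mathbb E[\mathfrak R(N)]\ge\tfrac14p_0\Delta_2\min\{N,1/q\}.$$

*Proof.* Let $N'=\min\{N,2+\lfloor1/(2q)\rfloor\}$. Given the event, a union bound shows that arm 2 is played in all of rounds $3,\dots,N'$ with probability at least $1/2$. With its initial play, this gives $N'-1\ge\frac12\min\{N,1/q\}$ plays. ∎

**Proof of Theorem 3(b).** We build a model in which $V$, up to a linear term, is the negative log-likelihood of a common observation.

*The instance.* Arm 2 has observations $\mathcal N(x,\mathbf I)$, reward zero and $\alpha_2=0$. Its index is always zero.

For arm 1, write $x=(t,y)$, take $\alpha_1=\mathbf e_1$, and put

$$V_0(x)=V(x)-\frac{t^2}2,\qquad c_0=\frac{\kappa-1}{8\kappa},\qquad J=\frac{\kappa+1}2\mathbf I-\mathbf e_1\mathbf e_1^\top\succ0.$$

The function $V_0$ is nonnegative, convex and $\kappa$-smooth. An observation consists of a reward $\mathcal R\sim\mathcal N(t,1)$ and an independent side measurement. The measurement is missing with probability $c_0e^{-V_0(x)}$, and otherwise has law $\mathcal N(x,J^{-1})$.

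*Verification of Assumption 1.* If the measurement is missing, the negative log-likelihood is $V(x)-\mathcal Rt$ plus a constant. This has the required curvature.

Otherwise, it is a quadratic with Hessian $\frac{\kappa+1}2\mathbf I$ plus $\phi(V_0(x))$, where $\phi(u)=-\log(1-c_0e^{-u})$. For $u\ge0$, both $|\phi'(u)|$ and $|\phi''(u)|$ are at most $2c_0e^{-u}$. Also $\|\nabla V_0\|^2\le2\kappa V_0$. The gradient of $\phi\circ V_0$ is locally Lipschitz, and almost everywhere

$$\|\nabla^2(\phi\circ V_0)\|\le2c_0\kappa(1+2V_0)e^{-V_0}\le4c_0\kappa=\frac{\kappa-1}2.$$

So Assumption 1 holds with $m=1$ and $L=\kappa$.

*The regret.* Take $x_{1,*}=\kappa^{-1/2}\mathbf e_1$, so that $V_0(x_{1,*})\le1/2$. Consider the event that the first measurement is missing and the first reward satisfies $\mathcal R\le0$. Its probability is at least

$$c_0e^{-1/2}\bar\Phi(1)\ge\frac{\kappa-1}{100\kappa}.$$

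On this event, homogeneity shows that a tempered posterior draw, multiplied by $\sqrt\rho$, has density proportional to $e^{-V(x)+\sqrt\rho\,\mathcal Rt}$. The factor $e^{\sqrt\rho\,\mathcal Rt}$ is nonincreasing in $t$. Hence $\sqrt\rho\,\hat{\mathcal R}_{1,n}$ is stochastically dominated by the variable $S$ of Theorem 1(b), for every $\rho$.

Arm 1 can be played only if its index is nonnegative. Lemma 3 with $q=\sqrt\kappa/\Lambda$ completes the proof. ∎

## C ANALYSIS OF APPROXIMATE THOMPSON SAMPLING

### C.1 Posterior Convergence Analysis

**Proof of Theorem 2.** Let $(x'_t,v'_t)$ solve (1) with the unfrozen gradient $\nabla U(x'_t)$ and the same Brownian motion. Start it from its stationary law, which is proportional to $e^{-U(x)-\kappa\|v\|^2/2}$. Put

$$\xi=x-x',\qquad\zeta=\xi+v-v',\qquad E=(\|\xi\|^2+\|\zeta\|^2)^{1/2}.$$

The noise cancels in these differences, leaving

$$\dot\xi=\zeta-\xi,\qquad\dot\zeta=\xi-\zeta-g_t+r_t,$$

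where $g_t=\kappa^{-1}(\nabla U(x_t)-\nabla U(x'_t))$ and $r_t=\kappa^{-1}(\nabla U(x_t)-\nabla U(x_{\underline t}))$.

The function $\frac12\|\cdot\|^2-U/\kappa$ is convex and $(1-1/\kappa)$-smooth, so $\|2\xi-g_t\|\le(2-1/\kappa)\|\xi\|$. Therefore

$$\frac12\frac d{dt}E^2=-E^2+\langle\zeta,2\xi-g_t\rangle+\langle\zeta,r_t\rangle\le-\frac{E^2}{2\kappa}+E\|r_t\|.$$

Moreover, $\|r_t\|\le\|x_t-x_{\underline t}\|\le\int_{\underline t}^t(\|v'_u\|+\sqrt2E_u)\,du$.

Fix $p\ge2$, and let $F(t)=(\mathbb EE_t^p)^{1/p}$. This function is finite and continuous because the drifts are Lipschitz. By (5), the $L^p$ norm of $\|v'_u\|$ is at most $M=\sqrt{(d+p)/\kappa}$. Minkowski's inequality gives

$$F(t)\le e^{-t/(2\kappa)}F(0)+2\kappa hM+\sqrt2h\int_0^te^{-(t-u)/(2\kappa)}\sup_{[\underline u,u]}F\,du.$$

We claim that $F(t)<\bar F(t):=2e^{-t/(4\kappa)}F(0)+4\kappa hM$ for all $t$. Otherwise, let $t$ be the first time of equality. For $u\le t$,

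$$\sup_{[\underline u,u]}F\le\bar F(\underline u)\le e^{(t-u+h)/(4\kappa)}\bar F(t).$$

Since $\kappa h\le1/72$, this gives the contradiction

$$F(t)\le\Big(\tfrac12+4\sqrt2\,\kappa he^{h/(4\kappa)}\Big)\bar F(t)<\bar F(t).$$

By (5) and $\|x_0\|\le\|\nabla U(x_0)\|$, we have $F(0)\le2R_0+4\sqrt{d+p}\le(R_0+4)\sqrt{d+p}$. The conditions on $h$ and $I$ make each term of $\bar F(Ih)$ at most $\delta_p/6$. Markov's inequality now gives $\mathbb P(E_{Ih}>\delta_p)\le3^{-p}$, which implies (2). ∎

### C.2 Regret Analysis of Approximate Thompson Sampling

**Proof of Theorem 4(a).** The second condition in (9) was checked in B.2. For the first, fix $u\ge0$ and set

$$y=z_*+3+\sqrt{2\kappa}\,u/\sigma_1,\qquad\sqrt p=(1+d^{-1/2})\,y.$$

Then $\sqrt{2\kappa}\,\delta_p\le\frac12(1+\sqrt{p/d})\le\frac12+y/\sqrt d$. By (2) and Theorem 1(a),

$$\mathbb P_n(S_{a,n}\ge u)\ge\bar\Phi\big(z_*+\sqrt{2\kappa}(u+\delta_p)/\sigma_1\big)-e^{-p}\ge\bar\Phi(\sqrt p)-e^{-p}.$$

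Since $\sqrt p\ge3$, inequality (4) shows that the last expression is at least $\frac12\bar\Phi(\sqrt p)$. Finally, $\sqrt p\le z+3\sqrt\kappa\,u/\sigma_1$ for the stated $z$. Lemma 2 applies. ∎

**Proof of Theorem 4(b).** Use the event from B.3, and take $p=d+\log\Lambda$. Then $\kappa\delta_p^2=(2+d^{-1}\log\Lambda)/9$. While arm 1 has one observation, (2), stochastic domination and Theorem 1(b) give

$$\mathbb P_n(A_n=1)\le\mathbb P(S\ge-\delta_p)+e^{-p}\le\sqrt\kappa\,e^{1/(9\epsilon)}\Lambda^{-1+\epsilon+1/(18\epsilon d)}+\Lambda^{-1}.$$

For $\epsilon\ge d^{-1/2}$, this is at most $2\sqrt\kappa\,e^{1/\epsilon}\Lambda^{-(1-2\epsilon)}$. Apply Lemma 3. ∎

**Proof of Corollary 1.** Since $1+w\le\kappa$, the horizon exceeds $\Lambda$. For fixed $\kappa$, we have $\log\Lambda=\Theta(d/(1+\sigma^2))$ uniformly in $\sigma$.

For (a), take $\epsilon=d^{-1/2}$ in both parts of Theorem 4. The stated $\rho$ gives $\eta\le1/(8d)$, so $112\eta\le\epsilon$ for large $d$. The logarithms of both bounds are $\log\Lambda+O(\sqrt d)$.

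For (b), Theorem 4(b) with $\epsilon=1/4$ shows that polynomial regret forces $\log\Lambda=O(\log d)$, that is, $\sigma^2=\Omega(d/\log d)$. Conversely, under this condition and $\rho=1$, both $z_*^2$ and $\eta d$ are $O(\log d)$. Theorem 4(a) with $\epsilon=1$ then gives a polynomial bound. ∎

## D DETAILS OF THE EXAMPLES

**Proof of Proposition 1.** Write $O=x-X'$ with $X'\sim e^{-V}$, and take the reward to be $\langle\mathbf e_1,O+\mathbb EX'\rangle$. By (5) with $p=d$, with probability at least $1-e^{-d}$ the first observation satisfies

$$\langle\mathbf e_1,O\rangle\le1+e\sqrt{2d}\le5\sqrt d.$$

By homogeneity, $\sqrt\rho\,\hat{\mathcal R}_{1,n}$ has the law of $\sqrt\rho\,\langle\mathbf e_1,O\rangle+S$. Apply Theorem 1(b) with $\delta=5\sqrt{\rho d}$, for which $\kappa\delta^2/2\le2$. ∎

**Proof of Proposition 2.** Constants in this proof may depend on $d$ but not on $L$.

*A curve that explores every direction.* Let $\mathbf w_0,\mathbf w_1,\dots$ cycle through $\pm\mathbf e_1,\dots,\pm\mathbf e_d$. Let $\gamma_0:\mathbb R\to\mathbb R^d$ be the even, piecewise linear curve interpolating $\gamma_0(0)=0$ and $\gamma_0(2^j)=2^j\mathbf w_j$ for $j\ge0$. It is 3-Lipschitz. Put

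$$\gamma=\gamma_0-\mathbb E\gamma_0(Z),\qquad\Psi(\xi)=\log\mathbb E\,e^{\langle\gamma(Z),\xi\rangle}.$$

We claim that for some $m\in(0,1]$,

$$m\|\xi\|^2\le\Psi(\xi)\le\tfrac92\|\xi\|^2.\tag{11}$$

The upper bound is Gaussian concentration for Lipschitz functions.

For the lower bound, first let $\|\xi\|$ be large. There are $2d$ consecutive indices $j$ with $4^{-d}\|\xi\|/\sqrt d<2^j\le\|\xi\|/\sqrt d$. One of them satisfies $\langle\mathbf w_j,\xi\rangle\ge\|\xi\|/\sqrt d$. Restricting the expectation to $Z\in[2^j-1,2^j]$ gives

$$\Psi(\xi)\ge\frac{2^j\|\xi\|}{\sqrt d}-\frac{4^j}2-O(\|\xi\|)\ge\frac{4^{-d}}{2d}\|\xi\|^2-O(\|\xi\|).$$

On bounded sets, use $\Psi(0)=0$, $\nabla\Psi(0)=0$ and the continuity of $\nabla^2\Psi$. This Hessian is positive definite because $\gamma$ lies in no affine hyperplane. This proves (11).

*The likelihood.* Given $x_*$ and a vector $\alpha$ with $\|\alpha\|\le m/6$, write $\xi=x-x_*$ and $r_x=r-\langle\alpha,x\rangle$. Define

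$$\mathtt P(r|x)=\varphi(r_x)\exp\big(\langle\gamma(r_x),\xi\rangle-\Psi(\xi)\big).$$

This density is symmetric about $\langle\alpha,x\rangle$, so its mean is linear in $x$. At $x_*$ it is a unit-variance Gaussian. Writing $r_*=r_{x_*}$, we have

$$\log\frac{\mathtt P(r|x_*)}{\mathtt P(r|x)}+\langle r_*\alpha+\gamma(r_*),\xi\rangle=\Psi(\xi)+\tfrac12\langle\alpha,\xi\rangle^2+\langle\gamma(r_*)-\gamma(r_x),\xi\rangle.$$

The last term has absolute value at most $3\|\alpha\|\|\xi\|^2\le\frac m2\|\xi\|^2$. By (11), the right side lies between $\frac m2\|\xi\|^2$ and $6\|\xi\|^2$. Thus the score at $x_*$ is $r_*\alpha+\gamma(r_*)$, which is 4-Lipschitz in $r$. The hypotheses on the likelihood hold for every $L\ge12$.

*The instance.* Use this family for both arms, with $\alpha_1=\frac m6\mathbf e_1$, $x_{1,*}=\frac6m\mathbf e_1$ and $\alpha_2=x_{2,*}=0$. Let $\mathcal C_0=\{(t,y):t+\|y\|\le0\}$, and give each arm the prior

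$$\pi(x)\propto\exp\Big(-\tfrac12\|\xi\|^2-\tfrac{L-1}2\operatorname{dist}(\xi,\mathcal C_0)^2\Big).$$

Its logarithm is concave and $L$-smooth, and $B=1$.

*The regret.* With probability at least $1/2$, the first reward of arm 1 has $|r_*|\le1$, so its score is bounded. Under the tempered posterior, $\xi'=\sqrt\rho\,\xi$ then has density proportional to

$$\exp\Big(-\tfrac{L-1}2\operatorname{dist}(\xi',\mathcal C_0)^2-Q(\xi')\Big),$$

where $\tfrac12\|\xi'\|^2-C\|\xi'\|\le Q(\xi')\le7\|\xi'\|^2+C\|\xi'\|$. Integrating over $\mathcal C_0$ bounds the normalizing constant below, independently of $L$.

A nonnegative index requires $\langle\mathbf e_1,\xi'\rangle\ge-6\sqrt\rho/m\ge-L^{-1/2}$. On that half-space,

$$\operatorname{dist}(\xi',\mathcal C_0)\ge\big(\|\xi'\|-2L^{-1/2}\big)_+/\sqrt2.$$

Since $Q$ is bounded below, the probability of playing arm 1 is at most

$$C\int_{\mathbb R^d}\exp\Big(-\tfrac{L-1}4\big(\|\xi'\|-2L^{-1/2}\big)_+^2\Big)d\xi'\le C'L^{-d/2}.$$

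Lemma 3 gives the claim. If there are no initial plays, the same estimate applies to the tempered prior, for which $Q=\frac12\|\xi'\|^2$, and the union bound starts at round 1. ∎
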